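\documentclass{amsart}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sd}{\mathsf d}
\newcommand{\se}{\mathsf e}
\newcommand{\spp}{\mathsf p}
\newcommand{\bw}{\mathbf w}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
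\newcommand{\cov}{\operatorname{cov}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\indiq}{\mathbf 1}

\begin{document}

\title{Efficient estimation of the loadings in a degenerate factor model, with or without measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a $d$-dimensional continuous semimartingale driven by $r<d$ factors with constant loadings, such as an HJM model with more maturities than factors. It is sampled at $n$ equidistant dates of a fixed period, with i.i.d.\ measurement errors of bounded size $\varepsilon_n\geq 0$. Volatilities and drifts are random and unspecified. Suppose that the factors, together with the part of the drift lying outside the loading space, form a nondegenerate It\^o process with mildly regular coefficients. We then estimate the loadings at rate $\min\{n^{3/2},(n/\varepsilon_n^2)^{3/8}\}$, without knowing $\varepsilon_n$, and obtain a mixed Gaussian limit with explicit variance. The rate is $n^{3/2}$ for exact data, where the known rate was $n$. It is $n^{3/8}$ for errors of fixed size, against $n^{1/4}$ for volatility parameters in nondegenerate models. When the errors are Gaussian or absent, the variance is optimal in the local asymptotic minimax sense, on a class of models that is dense among those with continuous coefficients adapted to the driving Brownian motion, leverage included. For the same errors we also find the minimax rate when the drift is only known to have a smoothness $s\in[1/2,1]$.
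\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and setting}

Term structure models usually describe more prices than they have factors. The diffusion matrix of the observed vector is then singular, and the parameters of interest determine its range. We ask how accurately this range can be recovered from high-frequency data over a fixed period, when volatilities and drifts are random and unspecified and prices may be recorded with errors.

Our starting point is the work of F\'eron \emph{et al.}~\cite{FGH} on electricity forward contracts. In the framework of Heath \emph{et al.}~\cite{HJM}, and following Kiesel \emph{et al.}~\cite{KSB}, they study
\begin{equation}\label{hjm}
X_t^j=X_0^j+\int_0^t b_s^j\,ds+\int_0^t e^{-\vartheta(T_j-s)}\sigma_s\,dB_s+\int_0^t\overline\sigma_s\,d\overline B_s,\qquad j=1,\dots,d.
\end{equation}
For $d=2$ they estimate $\vartheta$ at rate $\sqrt n$ and attain the efficiency bound computed for deterministic volatilities. For $d=3$ the model is degenerate. Their ratio of realised variances then has an error of order $1/n$, whose limit is a functional of the drift, assumed smoother than a Brownian path. They give no lower bound in that case. On market data their estimates for $d=2$ and $d\geq3$ disagree strongly, and they name measurement errors as one possible cause.

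The rank of a singular diffusion matrix can be tested, see Jacod and Podolskij~\cite{JPo}, Fissler and Podolskij~\cite{FP}, Rei\ss\ and Winkelmann~\cite{RW} and Steck~\cite{Steck}. Ohashi and Simas~\cite{OS} estimate the associated spaces consistently. Efficiency theory has mostly concerned nondegenerate models. There, loadings are estimated at rate $\sqrt n$, as in Li \emph{et al.}~\cite{LTT} and Kusano and Uchida~\cite{KU}, and errors of fixed size reduce the optimal rate for volatility parameters to $n^{1/4}$, see Gloter and Jacod~\cite{GJ} and Bibinger \emph{et al.}~\cite{BHMR}. Cl\'ement \emph{et al.}~\cite{CDG} prove a convolution theorem with random volatility in the nondegenerate case. Parametric integrated and hypoelliptic diffusions are treated by Gloter and Gobet~\cite{GG} and Gloter and Yoshida~\cite{GY}, but the smooth coordinates are known in advance there. Here they are what we estimate.

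\medskip

On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\geq0},\P)$ carrying a multidimensional Brownian motion $W$, let $X_t=X_0+\int_0^tb_s\,ds+\Lambda M_t$, where $M$ is an $r$-dimensional stochastic integral with respect to $W$ and $\Lambda$ is a $d\times r$ matrix, $q=d-r\geq1$. We assume that the first $r$ rows of $\Lambda$ form an invertible matrix $\Lambda_1$, call $\Lambda_2$ the remaining block, and split $X=(Y,Z)$ accordingly. Then
\begin{equation}\label{model}
Z_t=\beta Y_t+A_t,\qquad A_t=A_0+\int_0^ta_s\,ds,
\end{equation}
with $\beta=\Lambda_2\Lambda_1^{-1}\in\R^{q\times r}$ and $a=b^Z-\beta b^Y$. We let $\beta=\beta(\vartheta)$, where $\beta(\cdot)$ is a known $C^1$ embedding of an open subset of $\R^p$. This covers both \eqref{hjm} and unrestricted loadings. With $T$ fixed, $\Delta_n=T/n$ and $t_i=i\Delta_n$, we observe
\[
x_i=(y_i,z_i)=X_{t_i}+\varepsilon_n\chi_i,\qquad i=0,\dots,n.
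\]
The sequence $\varepsilon_n\geq0$ is bounded. The $\chi_i=(\chi_i^y,\chi_i^z)$ are i.i.d., centred and independent of $\cF_T$, with a finite eighth moment and an invertible covariance $\Sigma$. We write
\[
u_i=z_i-\beta y_i=A_{t_i}+\varepsilon_n\chi_i^u,\qquad \chi^u_i=\chi^z_i-\beta\chi^y_i,\qquad \Sigma^u=\operatorname{Var}(\chi_i^u).
\]
Three features shape the problem.
\begin{enumerate}
\item The residual $A$ is smoother than the regressor $Y$, so the information on $\beta$ sits at high frequencies. This mirrors cointegration, where it sits at frequency zero, see Phillips~\cite{Phillips}. Datta and Stein~\cite{DS} use the same gap in smoothness, and regressions of differences, to obtain consistent slope estimators for Gaussian fields.
\item The drift may react to the factors, which biases a regression of first differences at order $\Delta_n$. If $(Y,a)$ is an It\^o process, a symmetry removes this bias. When $(Y,a)$ is a Brownian motion, reversing time and changing the sign of $A$ preserves the law of its increments, whatever their covariance, whereas it changes the sign of an error on $\beta$.
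\item Measurement errors hide $A$ at small scales. The resolution at which $A$ can be seen, and the resulting accuracy on $\beta$, turn out to be
\begin{equation}\label{rate}
\ell_n=\max\big\{\Delta_n,(\varepsilon_n^2\Delta_n)^{1/4}\big\}\qquad\text{and}\qquad\delta_n=\ell_n^{3/2}.
\end{equation}
\end{enumerate}

\subsection{Main results and organisation of the paper}

In Section~\ref{sec:rate} we keep the smoothness condition of \cite{FGH} on the drift, with index $s\in[1/2,1]$. Theorem~\ref{thm:rate} shows that, with Gaussian errors or none, the minimax accuracy is
\[
\max\big\{\Delta_n,(\varepsilon_n^2\Delta_n)^{1/(2s+2)}\big\}^{s+1/2}.
\]
For exact data this is smaller than $\Delta_n$ as soon as $s>1/2$.

The rest of the paper deals with a nondegenerate It\^o process $(Y,a)$ whose coefficients satisfy Assumption~\ref{asm:ito}. Diffusive and rough volatilities are allowed, with leverage. After estimating the nuisance parameters in Section~\ref{sec:nuisance}, we build in Section~\ref{sec:efficient} an estimator that uses neither $\varepsilon_n$ nor $\Sigma$ and satisfies
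\[
\delta_n^{-1}(\widetilde\vartheta_n-\vartheta)\to\cN(0,J^{-1})
\]
stably in law, whenever $\varepsilon_n^2\Delta_n^{-3}$ has a limit in $[0,\infty]$ (Theorem~\ref{thm:efficient}). A single formula gives the random matrix $J$ at all error levels. Theorem~\ref{thm:lower} is the matching lower bound for Gaussian errors or none. It holds at every model of a class with random coefficients, even if the model is known, and this class is dense among models with continuous coefficients adapted to $W$. These two theorems are our main results. We apply them to \eqref{hjm} in Section~\ref{sec:hjm}. Section~\ref{sec:proofs} contains the proofs, and three technical lemmas are proved in the Appendix.

\section{Construction of the estimators and convergence results}

We write $\|\cdot\|_k$ for the $L^k(\P)$-norm, $\langle h,h'\rangle=\tr(h^\top h')$ for matrices, $\nabla^2\xi_i=\xi_{i+1}-2\xi_i+\xi_{i-1}$ and $\kappa=\kappa(\omega)=4\sin^2(\omega/2)$. Symmetric matrices are ordered as quadratic forms. All our estimators are built from
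\[
\sd_i=\frac{\nabla^2y_i}{\Delta_n^{1/2}},\qquad
\spp_i=\frac{y_{i+1}-y_{i-1}}{2\Delta_n^{1/2}},\qquad
\se_i(\beta')=\frac{\nabla^2(z-\beta'y)_i}{\Delta_n^{3/2}},
\]
and are given an arbitrary value when they are not well defined.

Let $m$ be an odd integer. A $2\pi$-periodic function $\phi$, scalar or matrix valued, with Fourier coefficients $\phi_k$, acts as the filter $(\phi\star\xi)_i=\sum_{|k|\leq m\log^2n}\phi_k\xi_{i-k}$. We shall use
\[
\lambda_m(\omega)=\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^3,\qquad
\varphi_m(\omega)=\Big(1+\frac{m^4\kappa^2}{\log n}\Big)^{-1}.
\]
The first is a centred moving average over $m$ points applied three times, a form of the pre-averaging of Jacod \emph{et al.}~\cite{JLMPV}. Finally, let $\bar k=\lceil\log n\rceil$, $H=T/\bar k$, $\cJ_k=[(k-1)H,kH)$, $\cI_k=\{i:t_i\in\cJ_k\}$ and $\cI=\cI_2\cup\dots\cup\cI_{\bar k-1}$.

\subsection{Rate-optimal estimation under a smoothness condition}\label{sec:rate}

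Let $\widehat\beta_m$ be the least squares estimator based on averaged second differences, that is the solution $\beta'$ of
\[
\sum_{i\in\cI}\big(\lambda_m\star\se(\beta')\big)_i(\lambda_m\star\sd)_i^\top=0.
\]

\begin{assumption}\label{asm:holder}
We have $dY_t=\mu^Y_tdt+\varsigma^Y_tdW_t$ with $\|\mu_t^Y\|_2\leq K$ and $K^{-1}\Id\leq\varsigma_t^Y(\varsigma_t^Y)^\top\leq K\Id$. The process $a$ is progressively measurable and $\int_0^{T-v}\E|a_{t+v}-a_t|^2dt\leq K^2v^{2s}$ for $0\leq v\leq T$.
\end{assumption}

\begin{thm}\label{thm:rate}
Fix $s\in[1/2,1]$ and $K\geq1$, and set $\ell_{n,s}=\max\{\Delta_n,(\varepsilon_n^2\Delta_n)^{1/(2s+2)}\}$.
\begin{enumerate}
\item If $m\Delta_n\asymp\ell_{n,s}$, then $\ell_{n,s}^{-(s+1/2)}(\widehat\beta_m-\beta)$ is asymptotically tight, uniformly under Assumption~\ref{asm:holder} and for $\beta$ in bounded sets.
\item Let the $\chi_i$ be Gaussian. There is $\iota>0$ with the following property. If $|\beta^+-\beta^-|\leq\iota\,\ell_{n,s}^{s+1/2}$, there are two processes satisfying Assumption~\ref{asm:holder}, with loadings $\beta^+$ and $\beta^-$, whose observations are at total variation distance at most $1/2$. Hence no estimator improves on the rate in (1).
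\end{enumerate}
\end{thm}

For $s=1/2$, the accuracy is $n^{-1}$ without errors and $n^{-1/3}$ with errors of fixed size. We now show that an It\^o drift, which has the same smoothness, allows $n^{-3/2}$ and $n^{-3/8}$.

\subsection{Estimation of the nuisance parameters}\label{sec:nuisance}

\begin{assumption}\label{asm:ito}
The process $V=(Y,a)$ satisfies $dV_t=\mu_tdt+\varsigma_tdW_t$ with progressively measurable coefficients. Set $c_t=\varsigma_t\varsigma_t^\top$. There are $K\geq1$ and $\alpha\in(0,1/2]$ such that $K^{-1}\Id\leq c_t\leq K\Id$, $\|\mu_t\|_8\leq K$ and, for $0\leq t\leq t+v\leq T$,
\begin{align}
\|\mu_{t+v}-\mu_t\|_2+\|\varsigma_{t+v}-\varsigma_t\|_2&\leq Kv^\alpha,\label{reg1}\\
\big\|\E[c_{t+v}-c_t\,|\,\cF_{t-v'}]\big\|_2&\leq K\big(v^{1/2+\alpha}+v/v'\big),\qquad 0<v'\leq t.\label{reg2}
\end{align}
Moreover, $\varepsilon_n^2\Delta_n^{-3}\to\nu\in[0,\infty]$.
\end{assumption}

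\begin{rk}
Condition \eqref{reg2} holds if $c$ is an It\^o process with bounded coefficients, or if it is H\"older in $L^2$ with an exponent above $1/2$. It also holds if $c_t=f\big(\int_0^t(t-v)^{\mathsf H-1/2}dW_v\big)$ with $f\in C_b^2$ and $0<\mathsf H<1/2$. Indeed, given $\cF_{t-v'}$, the mean and the variance of this Gaussian integral both move by $O(v/v')$ in $L^2$ between $t$ and $t+v$.
\end{rk}

We call $c^{YY},c^{aY},c^{Ya},c^{aa}$ the blocks of a matrix $c$, and set
\[
\gamma(c)=c^{aY}(c^{YY})^{-1},\qquad\tau(c)=c^{aa}-\gamma(c)c^{Ya},\qquad N_n=\varepsilon_n^2\Delta_n^{-3}\Sigma^u,\qquad m_n=\ell_n/\Delta_n.
\]
Thus $\tau(c_t)$ is the part of the variance of the drift that the factors do not explain.

\subsubsection*{Construction of the estimators}
Let $\widehat\lambda$ be the smallest eigenvalue of $n^{-1}\sum_{i\in\cI}\nabla^2x_i(\nabla^2x_i)^\top$. Let $\widehat m$ be the smallest element of $\{1,3,9,\dots\}$ such that $\widehat m^4\geq\widehat\lambda\Delta_n^{-3}$. From now on the estimators use $m=\widehat m$. Put
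\[
\widehat\se=\se(\widehat\beta_m),\qquad\widetilde\se=\lambda_m\star\widehat\se,\qquad\widetilde\spp=\lambda_m\star\spp,\qquad[\phi]=\frac1{2\pi}\int_{-\pi}^\pi\lambda_m^2\phi\,d\omega.
\]
Let $\widehat N$ be the symmetric part of the average of $\widehat\se_i\widehat\se_{i+2}^{\,\top}$ over $\cI$. With $\av_k$ denoting the average over $\cI_k$, define for $2\leq k<\bar k$ the symmetric matrix $\widehat c_k$ by
\[
\widehat c_k^{\,YY}=\frac{\av_k(\widetilde\spp\,\widetilde\spp^\top)}{[1-\kappa/4]},\qquad
\widehat c_k^{\,aY}=\frac{\av_k(\widetilde\se\,\widetilde\spp^\top)}{[1-\kappa/4]},\qquad
\widehat c_k^{\,aa}=\frac{\av_k(\widetilde\se\,\widetilde\se^\top)-[\kappa^2]\widehat N}{[1-\kappa/6]}.
\]

\subsubsection*{Convergence result}
Let $\overline c_k=H^{-1}\int_{\cJ_k}c_t\,dt$.

\begin{prop}\label{prop:nuisance}
Under Assumption~\ref{asm:ito}, there is a constant $C$ such that $\P(C^{-1}\leq\widehat m/m_n\leq C)\to1$ and
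\[
\ell_n^{-1}|\widehat\beta_{\widehat m}-\beta|+m_n^{-4}|\widehat N-N_n|+\max_{2\leq k<\bar k}|\widehat c_k-\overline c_k|=O_\P\big(\ell_n^{1/2}\log^Cn\big).
\]
The last bound also holds with any deterministic odd $m\asymp m_n$ in place of $\widehat m$.
\end{prop}

\subsection{Efficient estimation when the drift is an It\^o process}\label{sec:efficient}

Introduce the $q\times q$ matrices
\begin{equation}\label{F}
F(\omega;c,N)=\Big(1-\frac\kappa4\Big)\tau(c)+\frac\kappa{12}c^{aa}+\kappa^2N,\qquad
\Gamma_n(c)=\frac{m_n^3}{2\pi}\int_{-\pi}^\pi\kappa\,F(\omega;c,N_n)^{-1}d\omega.
\end{equation}
After the change of variable $x=m_n\omega$, dominated convergence shows that $\Gamma_n$ converges, locally uniformly in $c>0$, to a continuous positive definite limit $\Gamma$. When $q=1$,
\begin{equation}\label{explicit}
\Gamma(c)=\frac{12}{c^{aa}+\sqrt{3c^{aa}\tau(c)}}\quad\text{if }\nu=0,\qquad
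\Gamma(c)=\frac1{2\sqrt2\,\tau(c)^{1/4}(\Sigma^u)^{3/4}}\quad\text{if }\nu=\infty.
\end{equation}
These follow from $\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2x\,dx}{v^2\cos^2x+w^2\sin^2x}=\frac1{w(v+w)}$ and $\int_\R\frac{x^2dx}{1+x^4}=\frac\pi{\sqrt2}$. The information on $\beta$ is the random positive operator $I$ on $\R^{q\times r}$, and the information on $\vartheta$ is the $p\times p$ matrix $J$, given by
\[
Ih=\int_0^T\Gamma(c_t)\,h\,c_t^{YY}dt,\qquad J_{kl}=\big\langle\partial_k\beta(\vartheta),I\,\partial_l\beta(\vartheta)\big\rangle.
\]

\subsubsection*{Lower bounds}
We call \emph{model} the collection $\mm=(V_0,A_0,\mu,\varsigma)$. It is held fixed as $\vartheta$ varies. Let $\cL\geq0$ be a bounded continuous loss with symmetric convex sublevel sets. The local risk of a sequence of estimators $\widehat\vartheta_n$ is
\[
\cR(\mm)=\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta'-\vartheta|\leq R\delta_n}\E_{\vartheta',\mm}\big[\cL\big(\delta_n^{-1}(\widehat\vartheta_n-\vartheta')\big)\big].
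\]
A model satisfying Assumption~\ref{asm:ito} is \emph{cylindrical} if there are $\eta>0$ and finitely many dates $s_j$ such that
\[
(\mu_t,\varsigma_t)=\Phi(t,\bw),\qquad\bw=(W_{s_j}+\eta\zeta_j)_j.
\]
Here $\Phi$ is bounded, measurable and uniformly Lipschitz in $t$, and $\Phi(t,\cdot)$ depends only on the coordinates with $s_j\leq t-\eta$. The $\zeta_j$ are standard Gaussian vectors and $(V_0,A_0)$ is a nondegenerate Gaussian vector, all independent and $\cF_0$-measurable. The coefficients may thus depend on the Brownian motions that drive both the prices and the drift.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{asm:ito} hold and let the $\chi_i$ be Gaussian. Let $G$ be a standard Gaussian vector in $\R^p$, independent of $\cF_T$. The following holds for every sequence of estimators.
\begin{enumerate}
\item If $\mm$ is cylindrical, then $\cR(\mm)\geq\E[\cL(J^{-1/2}G)]$.
\item Suppose that $\mm$ is adapted to the filtration of $W$ and has continuous coefficients. Then there are cylindrical models $\mm_k$, on an extension of the space, that converge to $\mm$ uniformly in probability and satisfy $\liminf_k\cR(\mm_k)\geq\E[\cL(J^{-1/2}G)]$, with $J$ computed under $\mm$.
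\end{enumerate}
\end{thm}

\subsubsection*{Construction of an efficient procedure}
If $c$ is constant and $Y$ is observed exactly, $F$ is the spectral density of $\se(\beta)-\gamma(c)\spp$, the part of $\se(\beta)$ that is orthogonal to the increments of $Y$. We weight by its inverse, as in the spectral regression of Hannan~\cite{Hannan}, and use $\varphi_m$ to remove the frequencies at which the errors on $Y$ matter. With $\widehat F_k=F(\cdot\,;\widehat c_k,\widehat N)$, set
\[
U_n(\beta')=\Delta_n^{-1}\sum_{k=3}^{\bar k-1}\sum_{i\in\cI_k}\Big(\widehat F_{k-1}^{-1}\star\big(\se(\beta')-\gamma(\widehat c_{k-1})\spp\big)\Big)_i(\varphi_m\star\sd)_i^\top.
\]
This function is affine: $U_n(\beta'+h)=U_n(\beta')-\widehat I_nh$, where
\[
\widehat I_nh=\Delta_n^{-2}\sum_{k=3}^{\bar k-1}\sum_{i\in\cI_k}\big(\widehat F_{k-1}^{-1}\star h\sd\big)_i(\varphi_m\star\sd)_i^\top.
\]
Let $\widetilde\beta_n$ solve $U_n(\widetilde\beta_n)=0$, and let $\widetilde\vartheta_n$ minimise $\vartheta'\mapsto\langle\widetilde\beta_n-\beta(\vartheta'),\widehat I_n(\widetilde\beta_n-\beta(\vartheta'))\rangle$.

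\begin{thm}\label{thm:efficient}
Under Assumption~\ref{asm:ito}, we have $\delta_n^2\widehat I_n\to I$ in probability and
\[
\delta_n^{-1}(\widetilde\beta_n-\beta)\to\cN(0,I^{-1}),\qquad\delta_n^{-1}(\widetilde\vartheta_n-\vartheta)\to\cN(0,J^{-1})
\]
$\cF_T$-stably in law, the limits being centred Gaussian conditionally on $\cF_T$. The same holds if the true parameter is a sequence $\vartheta_n\to\vartheta$, with centring at $\beta(\vartheta_n)$ and $\vartheta_n$. In particular the local risk of $\widetilde\vartheta_n$ equals $\E[\cL(J^{-1/2}G)]$ at every such model, and the bounds of Theorem~\ref{thm:lower} are attained.
\end{thm}

\begin{rk}
Confidence sets only require $\widehat I_n$, so the user need not know which regime applies. When $p<qr$, the minimum that defines $\widetilde\vartheta_n$ converges in law to $\chi^2_{qr-p}$, which gives a test of the form of the loadings. Theorem~\ref{thm:efficient} extends at once to models that coincide, with probability arbitrarily close to one, with a model satisfying Assumption~\ref{asm:ito}.
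\end{rk}

\begin{rk}
At a model that is not cylindrical, Theorem~\ref{thm:lower} bounds the worst risk over neighbouring models, not the risk at the model itself. It does not cover non-Gaussian errors, or prior knowledge of a relation between drift and volatility. Assumption~\ref{asm:ito} also excludes a drift driven by the factors alone, for which $\tau=0$.
\end{rk}

\section{Application to electricity forward contracts}\label{sec:hjm}

In \eqref{hjm}, with $\vartheta>0$ and $T_1<\dots<T_d$, take $Y=(X^1,X^2)$ and set $e_j=e^{-\vartheta T_j}$. The rows of $\Lambda$ are $(e_j,1)$. The first row of $\beta(\vartheta)$ is $(-\mathsf r,1+\mathsf r)$, where
\[
\mathsf r(\vartheta)=\frac{e_2-e_3}{e_1-e_2}=\frac{\int_0^{T_3-T_2}e^{-\vartheta v}dv}{\int_0^{T_2-T_1}e^{\vartheta v}dv}.
\]
Since $\mathsf r'<0$, the map $\beta(\cdot)$ is an embedding for every $d\geq3$.

Let $d=3$, so that $a=b^3-b^2+\mathsf r\,(b^1-b^2)$, and write $\tau_t=\tau(c_t)$. Under Assumption~\ref{asm:ito} and with exact data, $\Delta_n^{-3/2}(\widetilde\vartheta_n-\vartheta)\to\cN(0,J^{-1})$ with
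\[
J=12\,\mathsf r'(\vartheta)^2(e_1-e_2)^2\int_0^T\frac{e^{2\vartheta t}\sigma_t^2}{c_t^{aa}+\sqrt{3c_t^{aa}\tau_t}}\,dt.
\]
With $\varepsilon_n=1$, we have $\Delta_n^{-3/8}(\widetilde\vartheta_n-\vartheta)\to\cN(0,J^{-1})$ with
\[
J=\frac{\mathsf r'(\vartheta)^2(e_1-e_2)^2}{2\sqrt2\,(\Sigma^u)^{3/4}}\int_0^T\frac{e^{2\vartheta t}\sigma_t^2}{\tau_t^{1/4}}\,dt.
\]
An It\^o drift is natural here. If the prices $\exp(X^j)$ are local martingales, then $a_t=-\frac12(e_1-e_3)(e_2-e_3)e^{2\vartheta t}\sigma_t^2$. For a diffusive volatility this process does not have a smoothness $s>1/2$, and $\tau_t>0$ says that $\sigma$ is not driven by $B$ and $\overline B$ alone.

In \cite{FGH} the Brownian motions $B$ and $\overline B$ are known to be independent, whereas we leave the covariance of the factors free. This knowledge does not improve the bounds. A process that meets the constraint at $\vartheta$ meets it at $\vartheta'$ once $Y$ is replaced by $PY$, with $P=\Lambda_1(\vartheta')\Lambda_1(\vartheta)^{-1}$. Lemma~\ref{lem:P} in the Appendix shows that this replacement is undetectable in the experiments used for Theorem~\ref{thm:rate}~(2), with $K$ large enough, and for Theorem~\ref{thm:lower}~(1).

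\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries: filters and local fields}

We drop the index $n$ from $\Delta,\varepsilon,\ell,\delta$. The symbol $\lesssim$ hides constants, which are uniform for $\beta$ in bounded sets. The symbols $\lesssim_*$ and $O_*$ also hide powers of $\log n$. Note that $\Delta\leq\ell\lesssim n^{-1/4}$. Put $L=\ell\log^3n$ and $\cG_t=\cF_t\vee\sigma(\chi_i:t_i\leq t)$. If each $\eta_i$ is $\cG_{t_i+L}$-measurable and centred given $\cG_{t_i-L}$, then terms more than $2L$ apart are orthogonal. For any set $\mathcal A$ of indices, this gives
\begin{equation}\label{orth}
\Big\|\Delta\sum_{i\in\mathcal A}\eta_i\Big\|_2\lesssim\big(L\Delta|\mathcal A|\big)^{1/2}\max_i\|\eta_i\|_2.
\end{equation}

In the rest of this subsection Assumption~\ref{asm:ito} is in force and $m\asymp m_n$ is deterministic. We parametrise $F$ by $\rho=(c,m_n^{-4}N)$ and write $F_\rho$, $\gamma_\rho$. Let $\cP$ be the product of $\{c:(2K)^{-1}\Id\leq c\leq2K\Id\}$ and of a small closed ball of symmetric matrices centred at $\lim m_n^{-4}N_n=\min(1,\nu)\Sigma^u$.

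\begin{lem}\label{lem:filter}
For large $n$, uniformly in $\rho\in\cP$, the function $F_\rho^{-1}$ and each of its derivatives in $\rho$ are $O((1+m_n|\omega|)^{-4})$ on $[-\pi,\pi]$. Their Fourier coefficients are $O(m_n^{-1}e^{-\iota|k|/m_n})$ for some $\iota>0$. The same bounds hold for $\varphi_m$ with $O_*$ in place of $O$.
\end{lem}

Truncating these filters at lag $m\log^2n$ therefore causes errors smaller than any power of $n$, which we ignore.

A \emph{local field} is a sequence
\[
\xi_i=\int f(t-t_i)^\top dV_t+\sum_jg_{j-i}^\top\chi_j,
\]
where $f$ and $g$ are deterministic, may depend on $n$, and vanish for $|t|\geq L$ and $|j|\Delta\geq L$ respectively. Its \emph{size} is $(\int|f|^2+\sum|g_j|^2)^{1/2}$. Vector fields are treated entry by entry. The \emph{frozen model} is the one where $V$ is a Brownian motion with constant covariance $c$. In it, two fields have covariance $\cov_c(\xi,\xi')=\int f^\top cf'+\sum g_j^\top\Sigma g_j'$. Let $\xi^\circ$ be the field obtained by deleting the drift $\mu$, and set
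\[
M_i=\xi_i^\circ\xi_i'^{\circ}-\int f(t-t_i)^\top c_tf'(t-t_i)\,dt-\sum_jg_j^\top\Sigma g_j'.
\]

\begin{lem}\label{lem:quad}
For two local fields of size $O_*(1)$ and $2\leq k<\bar k$,
\[
\Delta\sum_{i\in\cI_k}\xi_i\xi_i'=\int_{\cJ_k}\cov_{c_t}(\xi,\xi')\,dt+\Delta\sum_{i\in\cI_k}M_i+R_k,
\]
where $\|\Delta\sum_{i\in\cI_k}M_i\|_2\lesssim_*\ell^{1/2}$ and $\|R_k\|_2\lesssim_*\ell^{1/2+\alpha/3}$.
\end{lem}

All terms are bilinear in the two fields. Suppose that $\xi$ depends smoothly on $\rho\in\cP$ and that each derivative has size $O_*(1)$. By Sobolev embedding on $\cP$, the bounds then hold with a supremum over $\rho$ inside the norm, and also for the gradients in $\rho$. This lets us substitute a random $\rho$.

We now describe our fields. With $\se=\se(\beta)$ and the tent function $\mathsf t(x)=(1-|x|)^+$,
\begin{equation}\label{tent}
\se_i=\Delta^{-1/2}\int\mathsf t(t/\Delta-i)\,da_t+\varepsilon\Delta^{-3/2}\nabla^2\chi_i^u.
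\end{equation}
Delete the errors from $\spp$ and $\sd$, but not from $\se$. In the frozen model, the spectral densities (Fourier series of the covariances) are then
\begin{equation}\label{spec}
f_{\se\se}=\Big(1-\frac\kappa6\Big)c^{aa}+\kappa^2N_n,\quad f_{\se\spp}=\Big(1-\frac\kappa4\Big)c^{aY},\quad f_{\spp\spp}=\Big(1-\frac\kappa4\Big)c^{YY},\quad f_{\sd\sd}=\kappa c^{YY},
\end{equation}
and
\begin{equation}\label{odd}
\E[\se_{i+j}\sd_i^\top]=\tfrac12(\indiq_{j=1}-\indiq_{j=-1})c^{aY},\qquad
\E[\spp_{i+j}\sd_i^\top]=\tfrac12(\indiq_{j=1}-\indiq_{j=-1})c^{YY}.
\end{equation}
Thus $\se-\gamma(c)\spp$ has spectral density $F(\cdot\,;c,N_n)$ and is uncorrelated with $\spp$ and $\sd$. Moreover \eqref{odd} is odd in $j$. For even functions $\phi,\phi'$ and \emph{every} $c$, we obtain
\begin{equation}\label{parity}
\cov_c(\phi\star\se,\phi'\star\sd)=0,\qquad\cov_c(\phi\star\spp,\phi'\star\sd)=0.
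\end{equation}

Finally let $|\phi(\omega)|\lesssim_*(1+m_n|\omega|)^{-3}$ on $[-\pi,\pi]$. This covers $\lambda_m$, $\varphi_m$, $F_\rho^{-1}$ and its derivatives. By Parseval's identity, \eqref{spec} and $\varepsilon^2/\Delta\leq m_n^2\ell^2$, the fields
\begin{equation}\label{fields}
m_n^{1/2}\phi\star\se,\qquad m_n^{1/2}\phi\star\spp,\qquad m_n^{3/2}\phi\star\sd
\end{equation}
have size $O_*(1)$, and the error parts of the last two have size $O_*(\ell)$. By the Cauchy--Schwarz inequality, deleting these error parts changes a sum $\Delta\sum_i\xi_i\xi_i'$ of products of fields \eqref{fields} by $O_*(\ell)$ in $L^2$. This is negligible below, and we make the deletion in all such sums.

\subsection{Proof of Theorem~\ref{thm:rate}}

\subsubsection*{Proof of Theorem~\ref{thm:rate} (1)}
Let $w=m\Delta$ and $D\xi=m^2\lambda_m\star\nabla^2\xi$. Then $D\xi_i$ is the centred average over $m$ points of $\xi_{i+m}-2\xi_i+\xi_{i-m}$, and
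\[
\widehat\beta_m-\beta=\Big(\Delta\sum_{i\in\cI}Du_iDy_i^\top\Big)\Big(\Delta\sum_{i\in\cI}Dy_iDy_i^\top\Big)^{-1}.
\]
The choice of $m$ gives $\|\varepsilon D\chi_i\|_2\lesssim\varepsilon m^{-1/2}\lesssim w^{s+1/2}$.

\smallskip\noindent{\bf Step 1.} We have $DY_i=\int f(t-t_i)dY_t$, where $f$ is scalar, bounded, supported in $[-2w,2w]$, and $\int f^2\asymp w$. If $\mu^Y=0$, the difference $DY_iDY_i^\top-\int f(t-t_i)^2\varsigma_t^Y(\varsigma_t^Y)^\top dt$ is conditionally centred and has norm $O(w)$. By \eqref{orth} with $2w$ in place of $L$, the smallest eigenvalue of $\Delta\sum DY_iDY_i^\top$ exceeds a fixed multiple of $w$ with probability tending to one. The drift and the errors add $O(w)$ and $O(w^{s+1/2})$ to $Dy_i$ in $L^2$. Both are $o(w^{1/2})$, so the same lower bound holds for $\Delta\sum Dy_iDy_i^\top$.

\smallskip\noindent{\bf Step 2.} Since $A_{t+w}-2A_t+A_{t-w}=\int_{t-w}^t(a_{v+w}-a_v)dv$, Assumption~\ref{asm:holder} gives $\Delta\sum\E|DA_i|^2\lesssim w^{2s+2}$. Hence $\Delta\sum DA_iDy_i^\top=O(w^{s+3/2})$ in $L^1$. Given $\cF_T$, the terms $\varepsilon D\chi_i^uDY_i^\top$ are centred and $3m$-dependent, and their $L^2$-norm is $O(w^{s+1})$. They contribute $O(w^{s+3/2})$ as well. The product of the two errors contributes $O(w^{2s+1})$, which is no larger because $s\geq1/2$. Dividing by $w$ proves the claim.

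\subsubsection*{Proof of Theorem~\ref{thm:rate} (2)}
Write $\beta^\pm=\beta^0\pm h$ and $w=\ell_{n,s}$. Let $Y$ be a Brownian motion started at $0$, with any covariance allowed by Assumption~\ref{asm:holder}, and let $A_0=0$. Let $\phi$ be a smooth probability density supported in $(1/2,1)$.

If $w=\Delta$, set, for $t\in[t_i,t_{i+1}]$,
\[
a_t^\pm=\mp2\Delta^{-1}\phi\big((t-t_i)/\Delta\big)\,h\,(Y_{t_i+\Delta/2}-Y_{t_i}).
\]
The increment of $Z-\beta^0Y$ over this interval is $\pm h(Y_{t_{i+1}}-2Y_{t_i+\Delta/2}+Y_{t_i})$. These variables are symmetric and independent of each other and of $(Y_{t_j})_j$. The observations thus have the same law for both signs.

If $w>\Delta$, set $a^\pm=0$ on $[0,w]$ and, for $t\in[jw,(j+1)w]$ with $j\geq1$,
\[
a_t^\pm=\mp w^{-1}\phi\big((t-jw)/w\big)\,h\,(Y_{jw}-Y_{(j-1)w}).
\]
Then $\E|Z_t-\beta^0Y_t|^2\lesssim|h|^2w$. Conditioning on $Y$ bounds the Kullback--Leibler divergence between the two laws by a multiple of $n|h|^2w/\varepsilon^2\lesssim\iota^2$. Pinsker's inequality applies.

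In both cases $a^\pm$ is adapted, and $\|a^\pm_{t+v}-a^\pm_t\|_2\lesssim|h|w^{-1/2}\min(1,v/w)\lesssim\iota v^s$. Assumption~\ref{asm:holder} therefore holds for small $\iota$. \qed

\subsection{Proof of Proposition~\ref{prop:nuisance}}

\noindent{\bf Step 1.} In the frozen model, the covariance of $(\nabla^2y_i,\nabla^2u_i)$ is
\[
\operatorname{diag}\big(2\Delta c^{YY},\tfrac23\Delta^3c^{aa}\big)+6\varepsilon^2\operatorname{Var}(\chi^y_i,\chi^u_i).
\]
It lies between two fixed positive multiples of $\operatorname{diag}((\Delta+\varepsilon^2)\Id,(\Delta^3+\varepsilon^2)\Id)$. Apply Lemma~\ref{lem:quad} to $(\Delta+\varepsilon^2)^{-1/2}\nabla^2y$ and $(\Delta^3+\varepsilon^2)^{-1/2}\nabla^2u$. With probability tending to one, the empirical second moment matrix has the same property. The change of coordinates from $(y,u)$ to $(y,z)$ is bounded with bounded inverse, so $\widehat\lambda\asymp\Delta^3+\varepsilon^2$ and $\widehat m\asymp m_n$ on that event. As $\widehat m$ is a power of $3$, it then equals one of a bounded number of deterministic sequences $m\asymp m_n$. It suffices to treat each of them.

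\smallskip\noindent{\bf Step 2.} With $\xi=m_n^{1/2}\lambda_m\star\se$ and $\xi'=m_n^{3/2}\lambda_m\star\sd$,
\[
\ell^{-1}(\widehat\beta_m-\beta)=\Big(\Delta\sum_{i\in\cI}\xi_i\xi_i'^\top\Big)\Big(\Delta\sum_{i\in\cI}\xi_i'\xi_i'^\top\Big)^{-1}.
\]
By Lemma~\ref{lem:quad} and \eqref{parity}, the first factor is $O_*(\ell^{1/2})$ in probability. The matrix to be inverted is $m_n^3[\kappa]\int_0^Tc_t^{YY}dt+o_\P(1)$, and $m_n^3[\kappa]\asymp1$. This gives the bound on $\widehat\beta_m$.

\smallskip\noindent{\bf Step 3.} Suppose first that $\widehat\se$ is replaced by $\se$. The field $m_n^{-2}\se$ has size $O(1)$, and by \eqref{spec} its frozen covariance at lag $2$ is $m_n^{-4}N_n$. Also $[1-\kappa/4]\asymp[1-\kappa/6]\asymp m_n^{-1}$ and $[\kappa^2]\lesssim m_n^{-5}$. The bounds on $\widehat N$ and $\widehat c_k$ then follow from Lemma~\ref{lem:quad} and \eqref{spec}, since there are $O(\log n)$ intervals. Restoring $\widehat\se$ changes $\xi$ by $-\ell^{-1}(\widehat\beta_m-\beta)\xi'$, and $m_n^{-2}\se$ by $-\ell^{-1}(\widehat\beta_m-\beta)m_n^{-1}\sd$. The fields $\xi'$ and $m_n^{-1}\sd$ have size $O(1)$. By Step~2 and the Cauchy--Schwarz inequality, the averages change by $O_*(\ell^{1/2})$ in probability. \qed

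\subsection{Proof of Theorem~\ref{thm:lower}}

In Steps 1 to 5 the model is cylindrical. We reduce the experiment to a conditionally Gaussian shift, and bound its information by constructing an explicit translation of the underlying Gaussian variables. We write $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$. If $\varepsilon=0$, all terms that involve the errors are absent.

\smallskip\noindent{\bf Step 1.} Define $u_i=A_{t_i}+\varepsilon\chi_i^u$ with $\chi^u$ computed at $\beta=\beta(\vartheta)$. Under $\beta+\delta h$ the data are equivalent to $(y,u+\delta hY)$. Let $k_n=\max(1,\lceil\varepsilon\Delta^{-1/2}\rceil)$. For a sequence $\xi$, let $\overline\xi_i$ be the mean of $\xi_{i-k_n+1},\dots,\xi_i$, with $\overline\xi_i=\overline\xi_{k_n-1}$ for $i<k_n-1$. We have
\begin{equation}\label{kn}
(k_n-1)\Delta\leq2\varepsilon^2/k_n,\qquad k_n\Delta\gtrsim\ell^2.
\end{equation}
Since $\E|\overline y_i-Y_{t_i}|^2\lesssim(k_n-1)\Delta+\varepsilon^2/k_n$, it follows that
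\begin{equation}\label{ybar}
\delta^2\varepsilon^{-2}\sum_{i=0}^n\E|\overline y_i-Y_{t_i}|^2\lesssim\frac{\delta^2}{k_n\Delta}\lesssim\ell.
\end{equation}
Given $\cF_T$ and $\chi^y$, the $u_i$ are independent Gaussian vectors with covariance of order $\varepsilon^2$. By \eqref{ybar}, replacing $Y$ by $\overline y$ changes the law of $(y,u+\delta hY)$ by $o(1)$ in total variation, uniformly for bounded $h$. We may therefore consider the more informative observation
\begin{equation}\label{shiftexp}
(\bw,\ y,\ u+\delta h\overline y).
\end{equation}

The coefficients are Lipschitz in time, so the stochastic integrals are given pathwise by integration by parts. Once the argument $\bw$ of $\Phi$ is frozen, $(\bw,y,u)$ is an affine function of the Gaussian family $(W,\zeta,V_0,A_0,\chi)$. Hence $u$ is Gaussian given $(\bw,y)$, and $(\bw,y)$ is ancillary. Conditionally on it, \eqref{shiftexp} is a Gaussian shift experiment in $h$. Let $Q_n(h)$ be its information, a quadratic form.

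Call \emph{cost} of a translation of the Gaussian family its squared Cameron--Martin norm. By the usual description of the Cameron--Martin space of a conditioned Gaussian vector, $Q_n(h)$ is the least cost of a translation that, with $\Phi(\cdot,\bw)$ frozen, leaves $\bw$ and $y$ unchanged and adds $\delta h\overline y$ to $u$. We claim that, for each $h$,
\begin{equation}\label{claim}
Q_n(h)\leq\langle h,Ih\rangle+o_\P(1).
\end{equation}
By \eqref{ybar}, a translation of $\chi^z$ adds $\delta h(\overline y-Y)$ at cost $o_\P(1)$. It remains to add $\delta hY$. The translation may depend on the outcome in any way. Note that translating $W$ by $\int_0^\cdot\varsigma_t^\top c_t^{-1}\psi_t\,dt$ adds $\int_0^\cdot\psi_t\,dt$ to $V$, at cost $\int\psi_t^\top c_t^{-1}\psi_t\,dt$.

\smallskip\noindent{\bf Step 2.} We first work on the whole line with a constant $c$. Let $(g_i)_{i\in\Z}$ be an exponentially decreasing sequence in $\R^q$. Let $g^{\mathrm{lin}}(t)=\sum_ig_i\mathsf t(t/\Delta-i)$, and let $g^{\mathrm{av}}$ be equal, on each $(t_i,t_{i+1})$, to the mean of $g^{\mathrm{lin}}$ over that interval. Add $\int_{-\infty}^\cdot\psi$ to $V$ and $v$ to $\varepsilon\chi^u$, where
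\[
\psi=\Delta^{-1/2}\,c\begin{pmatrix}-\gamma(c)^\top g^{\mathrm{av}}\\ g^{\mathrm{lin}}\end{pmatrix}
=\Delta^{-1/2}\begin{pmatrix}c^{Ya}(g^{\mathrm{lin}}-g^{\mathrm{av}})\\ c^{aa}g^{\mathrm{lin}}-(c^{aa}-\tau(c))g^{\mathrm{av}}\end{pmatrix},\qquad
v=\Delta^{3/2}N_n\nabla^2g.
\]
This does not move $Y$ on the grid. Write $*$ for untruncated filtering and $F=F(\cdot\,;c,N_n)$. By \eqref{tent}, the translation adds to $\se$ the sequence
\[
\big((1-\kappa/6)c^{aa}-(1-\kappa/4)(c^{aa}-\tau(c))+\kappa^2N_n\big)*g=F*g.
\]
The same computation gives
\begin{equation}\label{cost}
\int\psi^\top c^{-1}\psi\,dt+\varepsilon^{-2}\sum_iv_i^\top(\Sigma^u)^{-1}v_i=\sum_ig_i^\top(F*g)_i.
\end{equation}

For $1\leq j\leq n$, use this construction with $c=c_{t_{j-1}}$ and
\[
g=\delta\Delta^{-3/2}F^{-1}*(\indiq_{\{j-1\}}-\indiq_{\{j\}})\,h\Delta_jY,
\]
and call the result $(\psi^j,v^j)=\mathsf R_j\Delta_jY$. It adds exactly $\delta h\Delta_jY\,\indiq_{i\geq j}$ to $u_i$, because the two sequences have the same second differences and vanish at $-\infty$. For this choice, \eqref{cost} equals
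\begin{equation}\label{costj}
(h\Delta_jY)^\top\Gamma_n(c_{t_{j-1}})\,h\Delta_jY.
\end{equation}
The linear map $\mathsf R_j$ is thus bounded for the norm \eqref{cost}, and it is $\cF_{t_{j-1}}$-measurable. By Lemma~\ref{lem:filter}, up to negligible errors, $(\psi^j,v^j)$ is supported within distance $L$ of $t_j$. Also $\int\psi^j=0$, because $\sum_ig_i=0$.

\smallskip\noindent{\bf Step 3.} Let $(\psi,v)=\sum_j\mathsf R_j\Delta_jY$. We measure it in the norm $|\!|\!|\cdot|\!|\!|$ defined by the left side of \eqref{cost} with $c_t$ in place of $c$, the path $c$ being extended by constants outside $[0,T]$. This norm is uniformly equivalent to a deterministic Hilbert norm. Only $O(nL/\Delta)$ pairs of terms overlap. The drift of $Y$ therefore contributes $O(L)$ in squared norm, and we may take $Y$ to be a martingale.

For $L+\Delta<\eta$, the path of $c$ up to time $t_j+L$ is $\cF_{t_{j-1}}$-measurable. The scalar products of $\mathsf R_j\Delta_jY$ with $\sum_{k<j}\mathsf R_k\Delta_kY$ are then martingale differences. Only $O(L/\Delta)$ indices $k$ matter, so each has variance $O(\Delta L)$, and their sum tends to $0$. Since $c$ is Lipschitz, the diagonal terms equal \eqref{costj} up to a factor $1+O(L)$. By convergence of the quadratic variation,
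\begin{equation}\label{maincost}
|\!|\!|(\psi,v)|\!|\!|^2\to\int_0^T\tr\big(h^\top\Gamma(c_t)hc_t^{YY}\big)dt=\langle h,Ih\rangle
\end{equation}
in probability. In $\int_{-\infty}^t\psi$ only the indices with $|t_j-t|\leq L$ contribute, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{prim}
\sup_t\Big\|\int_{-\infty}^t\psi\Big\|_2\lesssim L.
\end{equation}

\smallskip\noindent{\bf Step 4.} Three corrections, each of cost $o_\P(1)$, make this translation admissible.

First, the cost attributed to $v$ in \eqref{cost} is correct if we also add $Ev$ to $\varepsilon\chi^y$, where $E=\operatorname{Cov}(\chi^y_i,\chi^u_i)(\Sigma^u)^{-1}$. We add $E\overline v$ instead, and keep $y$ fixed by subtracting from $Y$ the linear interpolation of $E\overline v$. Apart from a change of $Y_0$, this correction costs at most a multiple of
\begin{equation}\label{extra}
\varepsilon^{-2}\sum_{i=0}^n|v_i-\overline v_i|^2+\Delta^{-1}\sum_{i=1}^n|\overline v_i-\overline v_{i-1}|^2.
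\end{equation}
Now $v_i^j-v_{i-1}^j=\delta(\kappa^2N_nF^{-1})_{i-j}\,h\Delta_jY$, and $\kappa^2N_nF^{-1}=\Id-(F-\kappa^2N_n)F^{-1}$. By Lemma~\ref{lem:filter}, the Fourier coefficients of this function are dominated, uniformly in $c$, by a sequence whose sum is bounded in $n$. Hence $v_{i+k}-v_i=\delta\sum_jC_j\Delta_jY$ with predictable $C_j$ such that $|C_j|\lesssim1$ and $\sum_j|C_j|\lesssim k$. This gives $\E|v_{i+k}-v_i|^2\lesssim\delta^2k\Delta$, and similarly $\|v_i\|_2\lesssim\delta$. By \eqref{kn}, the expectation of \eqref{extra} is $O(\delta^2/(k_n\Delta))=O(\ell)$.

Second, the part of the translation that occurs before time $0$ is realised by moving $(V_0,A_0)$. We also add $\delta hY_0$ to $A_0$ and $-E\overline v_0$ to $Y_0$. These moves are $o_\P(1)$ by \eqref{prim}, the support property and $\|v_i\|_2\lesssim\delta$. So is their cost.

Third, we keep $\bw$ fixed by translating the $\zeta_j$. The main translation moves $W_{s_j}$ by $\int_0^{s_j}\varsigma_t^\top c_t^{-1}\psi_t\,dt$, which is $o_\P(1)$ by integration by parts and \eqref{prim}. The first correction also moves $W_{s_j}$ by $o_\P(1)$, since its cost vanishes. As $\eta$ is fixed, compensating costs $o_\P(1)$. Together with \eqref{maincost} and the triangle inequality, this proves \eqref{claim}.

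\smallskip\noindent{\bf Step 5.} By \eqref{claim}, the nonnegative forms $Q_n$ are tight, and a finite net shows that \eqref{claim} holds uniformly for bounded $h$. Let $\vartheta'=\vartheta+\delta\theta$ with $|\theta|\leq R$. By tightness of $Q_n$ we may replace $\beta(\vartheta')$ by $\beta+\delta\dot\beta\theta$ in \eqref{shiftexp}, where $\dot\beta$ is the differential of $\beta(\cdot)$ at $\vartheta$. Define $J_n$ by $\theta^\top J_n\theta=Q_n(\dot\beta\theta)$.

Give $\theta$ the prior $\cN(0,\upsilon^{-1}\Id)$. The posterior is Gaussian with covariance $(J_n+\upsilon\Id)^{-1}$, and $J_n\leq J+\upsilon\Id$ with probability tending to one. By Anderson's lemma \cite[Lemma 8.5]{vdV}, the Bayes risk is at least $\E[\cL((J+2\upsilon\Id)^{-1/2}G)]-o(1)$. It is at most the supremum of the risk over $|\theta|\leq R$, plus $\sup\cL$ times the prior mass of $\{|\theta|>R\}$. Letting $n\to\infty$, $R\to\infty$ and $\upsilon\to0$ proves (1).

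\smallskip\noindent{\bf Step 6.} For (2), fix a mesh $w>0$ and interpolate linearly the values $(\mu,\varsigma)_{(j-2)^+w}$ placed at the dates $jw$. This path converges uniformly to $(\mu,\varsigma)$ as $w\to0$, and its value at $t$ depends on $W$ only up to time $(t-w)^+$. Each of the finitely many interpolated variables is a limit in probability of bounded continuous functions of finitely many earlier values of $W$. By continuity, these values may be replaced by $W_{s_j}+\eta\zeta_j$ with a small $\eta<w$. We stop the resulting path when an eigenvalue of $\varsigma\varsigma^\top$ leaves $((2K)^{-1},2K)$, and we add a small Gaussian vector to the deterministic initial values. This yields cylindrical models $\mm_k\to\mm$. Their information matrices converge to $J$ in probability, so (2) follows from (1). \qed

\subsection{Proof of Theorem~\ref{thm:efficient}}

All bounds are uniform for bounded $\beta$, and $\Sigma^u$ is continuous in $\beta$. The proof therefore also covers sequences $\vartheta_n\to\vartheta$. Until Step~5, $m\asymp m_n$ is deterministic. Let $\rho_k=(\overline c_k,m_n^{-4}N_n)$ and $\widehat\rho_k=(\widehat c_k,m_n^{-4}\widehat N)$. By Proposition~\ref{prop:nuisance}, $\max_k|\widehat\rho_k-\rho_k|=O_*(\ell^{1/2})$ in probability, so all $\widehat\rho_k$ lie in $\cP$ with probability tending to one. We shall use twice that, by dominated convergence,
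\begin{equation}\label{cut}
m_n^3\int_{-\pi}^\pi(1-\varphi_m)\,\kappa\,(1+m_n|\omega|)^{-4}d\omega\to0.
\end{equation}

\smallskip\noindent{\bf Step 1.} The matrix $\delta^2\widehat I_nh$ is $\Delta$ times a sum of products of the fields $m_n^{3/2}F_\rho^{-1}\star h\sd$ and $\xi'=m_n^{3/2}\varphi_m\star\sd$. Lemma~\ref{lem:quad}, used uniformly in $\rho$, gives
\[
\delta^2\widehat I_nh=\sum_{k=3}^{\bar k-1}\int_{\cJ_k}\Big(\frac{m_n^3}{2\pi}\int_{-\pi}^\pi\varphi_m\kappa F^{-1}_{\widehat\rho_{k-1}}d\omega\Big)hc_t^{YY}dt+o_\P(1).
\]
The inner bracket is Lipschitz in $\rho$, uniformly in $n$, and $\|\overline c_{k-1}-c_t\|_2\lesssim H^\alpha$ on $\cJ_k$. With \eqref{cut} we get $\delta^2\widehat I_n\to I$.

\smallskip\noindent{\bf Step 2.} Fix $h$ and let $\xi(\rho)=m_n^{1/2}F_\rho^{-1}\star(\se-\gamma_\rho\spp)$. Then
\[
\langle h,\delta U_n(\beta)\rangle=\ell^{-1/2}\Delta\sum_k\sum_{i\in\cI_k}\xi_i(\widehat\rho_{k-1})^\top h\,\xi_i'.
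\]
By \eqref{parity}, the covariance term of Lemma~\ref{lem:quad} vanishes for all $\rho$ and all $c_t$. The remainders contribute $O_*(\ell^{\alpha/3})$. Let $M_i(\rho)$ be the centred term associated with $\xi_i(\rho)^\top h\xi_i'$. The gradient in $\rho$ of $\Delta\sum_{i\in\cI_k}M_i(\rho)$ is uniformly $O_*(\ell^{1/2})$, so we may replace $\widehat\rho_{k-1}$ by $\rho_{k-1}$:
\[
\langle h,\delta U_n(\beta)\rangle=\ell^{-1/2}\Delta\sum_k\sum_{i\in\cI_k}M_i(\rho_{k-1})+o_\P(1).
\]

Divide the $\cJ_k$ into consecutive blocks $[r_{j-1},r_j)$ of common length $w\asymp\ell^{1/2}$. Discard the indices with $t_i$ within distance $L$ of an endpoint of a block. By \eqref{orth}, this changes the right side by $O_*((L/w)^{1/2})$. In the remaining terms, replace $\varsigma_t$ and $c_t$ by their values at $r_{j-1}$. The change in $M_i$ is centred given $\cG_{t_i-L}$, and its $L^2$-norm is $O_*(w^{\alpha/2})$ by \eqref{reg1} and the Burkholder--Davis--Gundy inequality. By \eqref{orth} again, the total effect is $O_*(w^{\alpha/2})$. Both bounds are uniform in $\rho$, as before. We arrive at
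\[
\langle h,\delta U_n(\beta)\rangle=\sum_jS_j+o_\P(1),
\]
where $S_j$ is the contribution of block $j$. It is $\cG_{r_j}$-measurable. Given $\cG_{r_{j-1}}$, it is distributed as $\ell^{-1/2}\Delta\sum_i\xi_i(\rho_{k-1})^\top h\xi_i'$ in the frozen model with $c=c_{r_{j-1}}$. In particular it is centred.

\smallskip\noindent{\bf Step 3.} In the frozen model the summands are stationary with dependence range $2L$, and $\xi'$ is Gaussian and independent of the errors. Isserlis' formula and Parseval's identity give
\[
\E[S_j^2\,|\,\cG_{r_{j-1}}]=\frac w{2\pi m_n}\int_{-\pi}^\pi\Big(\tr\big(f_{\xi\xi}\,hf_{\xi'\xi'}h^\top\big)+\tr\big((f_{\xi\xi'}h^\top)^2\big)\Big)d\omega+O_*(\ell),
\]
where the last term accounts for the edges of the block. Write $\rho=\rho_{k-1}$ and $\widetilde\gamma=\gamma(c)-\gamma_\rho$. By \eqref{spec} and \eqref{odd},
\[
f_{\xi\xi}=m_nF_\rho^{-1}\Big(F(\cdot\,;c,N_n)+\big(1-\tfrac\kappa4\big)\widetilde\gamma c^{YY}\widetilde\gamma^\top\Big)F_\rho^{-1},\qquad f_{\xi'\xi'}=m_n^3\varphi_m^2\kappa c^{YY},
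\]
and $|f_{\xi\xi'}|\lesssim m_n^2\varphi_m\kappa^{1/2}|F_\rho^{-1}||\widetilde\gamma|$. Lemma~\ref{lem:filter} and \eqref{cut} yield, uniformly in $j$,
\[
\E[S_j^2\,|\,\cG_{r_{j-1}}]=w\Big(\tr\big(h^\top\Gamma(c_{r_{j-1}})hc_{r_{j-1}}^{YY}\big)+O(|c_{r_{j-1}}-\overline c_{k-1}|)+o(1)\Big).
\]
These conditional variances are $O(w)$, and their sum converges in probability to $\langle h,Ih\rangle$. Finite dependence and the eighth moment of the errors give $\E[S_j^4]\lesssim_*w^2$, so $\sum_j\E[S_j^4]\to0$.

\smallskip\noindent{\bf Step 4.} Stable convergence follows from Jacod's argument, see \cite[Section 2.2]{JP}. We give it because $(\cG_t)$ depends on $n$. The products $\mathcal E_j=\prod_{l\leq j}e^{\mathrm iS_l}/\E[e^{\mathrm iS_l}|\cG_{r_{l-1}}]$ form a uniformly bounded martingale. Call its last value $\mathcal E$. By Step~3, the product of all denominators converges in probability to $e^{-\langle h,Ih\rangle/2}$.

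Let $\Xi$ be bounded and $\cF_T$-measurable, and let $\Xi_t=\E[\Xi|\cF_t]=\E[\Xi|\cG_t]$. A Taylor expansion and the fourth moment bound give
\[
\E[\Xi\mathcal E]-\E[\Xi]=\mathrm i\sum_j\E\big[\mathcal E_{j-1}S_j(\Xi_{r_j}-\Xi_{r_{j-1}})\big]+o(1).
\]
Decompose $\Xi_t=\int_0^t\phi\,dW+\Xi_t^\perp$, with $\Xi^\perp$ orthogonal to $W$. After the errors are integrated out, $S_j$ is a double Wiener integral over block $j$ with an $\cF_{r_{j-1}}$-measurable kernel. It is thus conditionally orthogonal to the increments of $\Xi^\perp$ and of $W$ over the block. In the sum we may then replace $\Xi_t$ by $\int_0^t(\phi-\phi^n)dW$, for any predictable $\phi^n$ that is constant on blocks. Choosing $\phi^n\to\phi$ in $L^2$ and applying the Cauchy--Schwarz inequality gives $\E[\Xi\mathcal E]\to\E[\Xi]$. We apply this to $\Xi e^{-\langle h,Ih\rangle/2}$ and obtain
\[
\E\big[\Xi\,e^{\mathrm i\sum_jS_j}\big]\to\E\big[\Xi\,e^{-\langle h,Ih\rangle/2}\big].
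\]
As $h$ is arbitrary, $\delta U_n(\beta)\to\cN(0,I)$ stably.

\smallskip\noindent{\bf Step 5.} The sum $\sum_jS_j$ depends on $m$ only through $\varphi_m$, and does so linearly. For two sequences $m,m'\asymp m_n$, apply the variance formula of Step~3 with $\varphi_m-\varphi_{m'}$ in place of $\varphi_m$. By \eqref{cut}, the two sums differ by $o_\P(1)$. With probability tending to one, $\widehat m$ equals one of finitely many such sequences. Steps 1 and 4 therefore hold with $m=\widehat m$, and
\[
\delta^{-1}(\widetilde\beta_n-\beta)=(\delta^2\widehat I_n)^{-1}\delta U_n(\beta)\to\cN(0,I^{-1}).
\]
Since $I$ is positive and $\beta(\cdot)$ is an embedding, $\widetilde\vartheta_n$ exists with probability tending to one and $\widetilde\vartheta_n-\vartheta=O_\P(\delta)$. The first-order condition gives $\widetilde\vartheta_n-\vartheta=J^{-1}\dot\beta^*I(\widetilde\beta_n-\beta)+o_\P(\delta)$, where $\dot\beta^*$ is the adjoint of $\dot\beta$. The limit of $\widetilde\vartheta_n$ follows. \qed

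\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:filter}}

On $\cP$ we have $c^{aa}\geq\tau(c)\geq(2K)^{-1}\Id$, so the sum of the first two terms of $F$ is at least $(6K)^{-1}\Id$. If $\nu>0$, then $m_n^{-4}N$ is uniformly positive definite on a small enough ball. If $\nu=0$, then $m_n=1$ for large $n$ and $N$ is small. In both cases $F_\rho(\omega)\gtrsim(1+m_n|\omega|)^4\Id$.

For $|v|\leq\iota/m_n$ we have $|\kappa(\omega+\mathrm iv)-\kappa(\omega)|\lesssim|\omega||v|+v^2$, and therefore $|F_\rho(\omega+\mathrm iv)-F_\rho(\omega)|\lesssim\iota(1+m_n|\omega|)^4$. For small $\iota$, the function $F_\rho^{-1}$ is thus analytic in this strip, where it is $O((1+m_n|\omega|)^{-4})$. The derivatives of $F_\rho$ in $\rho$ are $O((1+m_n|\omega|)^4)$, so those of $F_\rho^{-1}$ obey the same bound as $F_\rho^{-1}$. Shifting the contour of integration to $v=\pm\iota/m_n$ bounds the Fourier coefficients. The argument for $\varphi_m$ is the same, with an extra factor $\log n$. \qed

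\subsection{Proof of Lemma~\ref{lem:quad}}

By homogeneity we may take fields of size at most $1$. The Burkholder--Davis--Gundy inequality gives $\|\xi_i^\circ\|_4\lesssim1$. The variable $M_i$ is $\cG_{t_i+L}$-measurable and centred given $\cG_{t_i-L}$, so \eqref{orth} gives the first bound.

\subsubsection*{The drift terms}
We have $\|\xi_i-\xi_i^\circ\|_4\lesssim L^{1/2}$, so the product of the two drift parts contributes $O(L)$. In $(\xi_i-\xi_i^\circ)\xi_i'^{\circ}$, replace $\mu_t$ by $\mu_{t_i-L}$. Interpolation between $L^2$ and $L^8$ gives $\|\mu_t-\mu_{t_i-L}\|_4\lesssim L^{\alpha/3}$, so the error is $O(L^{1/2+\alpha/3})$. The new product is centred given $\cG_{t_i-L}$ and contributes $O(L)$ by \eqref{orth}. The other cross term is treated in the same way.

\subsubsection*{The covariance term}
It remains to compare $\int f(v)^\top\big(\Delta\sum_{i\in\cI_k}c_{t_i+v}\big)f'(v)\,dv$ with the same expression for $\int_{\cJ_k}c_t\,dt$. Fix $|v|\leq L$, and put $s_i=t_i+v$ and $\theta_i=\int_{s_i}^{s_i+\Delta}(c_t-c_{s_i})dt$. The Riemann sum differs from the integral by $-\sum_i\theta_i+O(L)$.

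We use the decomposition of McLeish~\cite{McL}. Let $P_l\theta_i=\E[\theta_i|\cF_{s_i-l\Delta}]$, with $P_l\theta_i=0$ if $s_i<l\Delta$. Then
\[
\theta_i=(\theta_i-P_1\theta_i)+\sum_{l\in\{1,2,4,\dots\},\ l\leq n}(P_l-P_{2l})\theta_i.
\]
By \eqref{reg1} and \eqref{reg2}, $\|\theta_i\|_2\lesssim\Delta^{1+\alpha}$ and $\|P_l\theta_i\|_2\lesssim\Delta\min(\Delta^\alpha,\Delta^{1/2+\alpha}+1/l)$. The terms $(P_l-P_{2l})\theta_i$ are orthogonal when their indices differ by more than $l$. Their sum over $i$ therefore has norm at most a multiple of
\[
(nl)^{1/2}\Delta\min(\Delta^\alpha,\Delta^{1/2+\alpha}+1/l)\lesssim\Delta^{1/2+\alpha/2}.
\]
The terms $\theta_i-P_1\theta_i$ obey the same bound. There are $O(\log n)$ values of $l$, and $\int|f||f'|\leq1$. Since $\Delta\leq\ell$, the lemma follows. \qed

\subsection{Independent factors}

\begin{lem}\label{lem:P}
Let the $\chi_i$ be Gaussian. Consider either the experiments in the proof of Theorem~\ref{thm:rate}~(2), with $\varrho=\ell_{n,s}^{s+1/2}$, or a cylindrical model, with $\varrho=\delta_n$. Replace $Y$ by $PY$, where $|P-\Id|\lesssim\varrho$, and in the first case do so also in the definition of $a^\pm$. Then the law of the observations changes by $o(1)$ in total variation.
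\end{lem}

\begin{proof}
In the cylindrical case we condition on $\bw$. In both cases $(X_{t_i})_i$ is then Gaussian. Let $S$ be its covariance, and $S'$ its covariance after the replacement. In the first case, a linear form in $(X_{t_i})_i$ can be written $\int f^\top dY$. In the second, it can be written $\int f^\top dV+f_0^\top(V_0,A_0)$. Its variance is a quadratic form equivalent to $\int|f|^2$, respectively $\int|f|^2+|f_0|^2$. In the second case this uses $\eta>0$.

The replacement multiplies $(f,f_0)$ by a matrix $\Id+O(\varrho)$. Hence $S'-S=S^{1/2}ES^{1/2}$, where $E$ has operator norm $O(\varrho)$, and the mean of each linear form moves by $O(\varrho(1+|\bw|))$ standard deviations. Let $\overline S$ be the sum of $S$ and of the covariance of the errors, inverted on its range if necessary. The Kullback--Leibler divergence between the two Gaussian laws of the observations is at most a multiple of
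\[
\varrho^2\big(1+|\bw|^2+\tr(\overline S^{-1}S)\big).
\]
The trace is at most $d(n+1)$. If $\varepsilon>0$, it equals $\sum_j\upsilon_j/(1+\upsilon_j)$, where $\upsilon_1\geq\upsilon_2\geq\dots$ are the eigenvalues of the covariance of $(\varepsilon^{-1}\Sigma^{-1/2}X_{t_i})_i$. Approximating $X$ by a path that is constant on $k$ equal intervals gives $\sum_{j>dk}\upsilon_j\lesssim n/(k\varepsilon^2)$. Optimising in $k$, the trace is $O(\min\{n,(\varepsilon^2\Delta)^{-1/2}\})$. The expected divergence is therefore $O(\ell_{n,s}^s)$ in the first case and $O(\ell_n)$ in the second.
\end{proof}

\end{document}
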